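# Sharp Regret for Learning and Earning When Demand Grows at Unknown Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-product dynamic pricing when the mean demand grows like $t^\gamma$ and its random fluctuation like $\sigma t^\alpha$. Zhu & Zheng (2020) determined the optimal regret up to a logarithmic factor for a seller who knows $\gamma$, $\alpha$ and $\sigma$, and left unknown growth rates open. We give one any-time policy and one fixed-time policy that know none of these quantities. Both attain the optimal order, with no logarithmic loss, on the entire range $\alpha\le\gamma+\frac12$ in which learning is possible. For $\frac\gamma2\le\alpha\le\gamma+\frac12$ we find the exact leading constant of the fixed-time minimax regret, and our policy attains it. Elsewhere we locate the constant within a factor $\sqrt2$ (fixed-time) or $4/3$ (any-time). These bounds reveal two further costs of an unknown horizon $T$: a factor of order $\sqrt{\log T}$ when $\alpha=\gamma+\frac12$, and a constant factor even for stationary demand.

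## 1. Introduction

A seller who does not know how demand responds to price has to learn it from sales, and each experimental price gives up some revenue. In a growing market, the cost of an experiment and the information it yields both change over time. Zhu & Zheng (2020) model this with a linear demand curve multiplied by $t^\gamma$ and noise of size $\sigma t^\alpha$. They show that the optimal regret exponent depends on the two growth rates and on whether the horizon $T$ is known (*fixed-time*) or unknown (*any-time*).

Their policies take $\gamma$ and $\alpha$ as inputs, although the seller of a new product will rarely know them. Their upper and lower bounds also differ by a factor of order $\log T$, and they give no policy for the boundary $\alpha=\gamma+\frac12$. This paper removes all three limitations. Our lower bounds apply to sellers who know the growth rates, while our policies do not use them. Hence, wherever the two bounds meet, ignorance of the growth rates costs nothing even in the leading constant.

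### 1.1. Related Work

For stationary parametric demand, the order $\sqrt T$ was established by Broder & Rusmevichientong (2012) and, up to a logarithm for linear demand, by Keskin & Zeevi (2014). Keeping a shrinking amount of price dispersion, as our any-time policy does, follows the latter paper and den Boer & Zwart (2014). Keskin & Zeevi (2017) and Jiang & Zhao (2026) study parameters that move within a bounded set, which excludes unbounded growth.

The closest work is Zhu & Zheng (2020). The model, the polynomial exponents, and the use of an initial exploration phase of length proportional to $T^{(\gamma+1)/(3\gamma-2\alpha+2)}$ are theirs. Bu et al. (2019) show that data collected far from the optimal price is especially valuable, an effect that appears in our constant. In adaptive control, Colin et al. (2022) and Wang et al. (2024) study when exploration should be done immediately, and a recent preprint (arXiv:2612.11287) concerns sharp constants for a related information–exploration trade-off. We know of no earlier sharp constants or rate-adaptive policies for the growing-demand model.

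Several of our tools are classical. The van Trees inequality (Gill & Levit, 1995) underlies the lower bounds of Keskin & Zeevi (2014) and Zhu & Zheng (2020). We apply it conditionally on the data, an idea known in signal processing (Bacharach et al., 2019). The sign patterns that cancel the unknown trend go back to Prouhet (1851) and are used as trend-free run orders in experimental design (Coster & Cheng, 1988). Our boundary policy uses the optimal design of Elfving (1952).

### 1.2. Our Contribution

The table shows the remaining gap between upper and lower bounds.

| Scheme and range | Regret order | Zhu & Zheng (rates known) | This paper (rates unknown) |
|---|---|---|---|
| Fixed-time, $\alpha<\frac\gamma2$ | $T^{\alpha+1/2}$ | $O(\log T)$ | $\sqrt2$ |
| Fixed-time, $\frac\gamma2\le\alpha<\gamma+\frac12$ | $T^{\frac{(\gamma+1)^2}{3\gamma-2\alpha+2}}$ | $O(\log T)$ | exact constant |
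| Fixed-time, $\alpha=\gamma+\frac12$ | $T^{\gamma+1}/\log T$ | lower bound only | exact constant |
| Any-time, $\alpha<\gamma+\frac12$ | $T^{\alpha+1/2}$ | $O(\log T)$ | $4/3$ |
| Any-time, $\alpha=\gamma+\frac12$ | $T^{\gamma+1}/\sqrt{\log T}$ | order not determined | $4/3$ |

**Sharp Lower Bounds:** We let the direction in the information inequality depend on the observed prices. This yields explicit constants that hold in every neighborhood of every demand curve.

**Adaptive Policy Design:** We compare two prices on sets of periods whose total market sizes agree to very high order for every $\gamma$. The size and length of the experiments are then tuned from the data.

**Value of the Horizon:** We separate the two schemes at $\alpha=\frac\gamma2$ and $\alpha=\gamma+\frac12$, where their polynomial exponents coincide.

### 1.3. Structures and Notation

Section 2 gives the model and Section 3 the results. Section 4 compares the two schemes, and Section 5 lists what remains open. All proofs are in the supplementary material that follows the references.

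Asymptotic statements are for fixed $\alpha,\gamma,\sigma$, and upper bounds are uniform over the demand parameter $\theta$. We write $x\sim y$ for $x/y\to1$ and $x\asymp y$ for equality up to constant factors. The positive constants $c,C$ may change between occurrences.

## 2. Dynamic Pricing Problem

**Model Description** In period $t$ the seller posts $p_t\in[l,u]$, where $0<l<u$, and observes
$$d_t=t^\gamma(a-bp_t)+\epsilon_t,\qquad \epsilon_t=\sigma t^\alpha\xi_t .$$
Here $\alpha,\gamma\ge0$ and $\sigma>0$. The $\xi_t$ are independent, have mean zero and variance one, and are sub-Gaussian with a common, unknown constant. The parameter $\theta=(a,b)$ lies in a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior.

The optimal price $p^*=a/(2b)$ ranges over a compact interval $\mathcal P$, assumed to lie in $(l,u)$. Let $\Pi$ be the projection onto $\mathcal P$, and let $\delta_0$ be the distance from $\mathcal P$ to $\{l,u\}$.

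**Pricing Policies** The history $H_t$ consists of the first $t$ prices and demands and any random seed of the seller. An any-time policy chooses $p_t$ from $H_{t-1}$. A fixed-time policy may also use $T$.

**Regret** The expected revenue lost relative to posting $p^*$ is
$$R^\pi_\theta(T)=b\sum_{t=1}^T t^\gamma\,\mathbb E^\pi_\theta(p_t-p^*)^2 .$$
If $\alpha>\gamma+\frac12$, every policy has worst-case regret of the trivial order $T^{\gamma+1}$ (Zhu & Zheng, 2020, Theorem 1). We therefore assume $\alpha\le\gamma+\frac12$ throughout.

## 3. Main Results

Put
$$g=\gamma+1,\quad \nu=2\gamma-2\alpha+1\ge0,\quad \eta=\frac g{g+\nu},\quad \rho_t=\frac{t^{\nu-1}}{\sigma^2},\quad S_t=\sum_{s\le t}\rho_s .$$
Thus $\rho_t$ is the precision of the rescaled observation $t^{-\gamma}d_t$. The any-time benchmark is $p^*G_T$, where
$$G_T=\sum_{t\le T}\frac{t^\gamma}{2\sqrt{S_t}}\sim\begin{cases}\dfrac{\sigma\sqrt\nu}{2\alpha+1}\,T^{\alpha+1/2},&\nu>0,\\[2mm] \dfrac{\sigma}{2g}\,\dfrac{T^{g}}{\sqrt{\log T}},&\nu=0.\end{cases}$$
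For the fixed-time benchmark, define
$$\kappa=\frac{p^*}{2b},\qquad \Delta=\max\{u-p^*,\,p^*-l\},\qquad \chi=\frac{|u-2p^*|+|2p^*-l|}{u-l},$$
$$F_T(\theta)=\begin{cases}p^*G_T,&\alpha\le\frac\gamma2,\\[1mm] b\Delta^2\Big(\dfrac1g+\dfrac1\nu\Big)\Big(\dfrac{\nu^2\sigma^2\kappa^2}{g\Delta^4}\Big)^{\eta}\,T^{g\eta},&\frac\gamma2<\alpha<\gamma+\frac12,\\[3mm] \dfrac{\sigma^2\chi^2}{4bg}\,\dfrac{T^g}{\log T},&\alpha=\gamma+\frac12.\end{cases}$$
The middle expression is the minimum over $n>0$ of
$$\Phi(n)=\frac bg\Big(\Delta^2n^g+\frac{\nu\sigma^2\kappa^2T^g}{\Delta^2n^\nu}\Big),\quad\text{attained at}\quad n_*=\Big(\frac{\nu^2\sigma^2\kappa^2T^g}{g\Delta^4}\Big)^{\frac1{g+\nu}}.\tag{1}$$
At $\alpha=\frac\gamma2$ we have $\nu=g$, and $\Phi(n_*)\sim F_T(\theta)$ holds there too.

Two lemmas drive the analysis. For the first, take a square in $\Theta$ with center $(a_0,b_0)$ and half-width $\varepsilon$, and put on it the prior density
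$$\psi(a,b)\propto\big(\varepsilon^2-(a-a_0)^2\big)^3\big(\varepsilon^2-(b-b_0)^2\big)^3 .$$

**Lemma 1 (Data-dependent direction).** *Let $\theta$ have density $\psi$ and let the noise be Gaussian. Under any policy, let $\hat p\in[l,u]$ and $v=(v_1,v_2)$ be $H_t$-measurable, with $v$ bounded. Then*
$$\mathbb E(\hat p-p^*)^2\ \ge\ \frac{\Big(\mathbb E\,\dfrac{v_1-2p^*v_2}{2b}\Big)^2}{\mathbb E\sum_{s\le t}\rho_s(v_1-v_2p_s)^2+C},$$
*where $C$ depends only on $\varepsilon$ and the bound on $v$.*

For the second, write $i\in\{0,\dots,4^r-1\}$ with $2r$ binary digits. Let $\tau(i)$ be $+1$ or $-1$ according as the lower $r$ digits have an even or odd sum. Define $\tau'(i)$ likewise from the upper $r$ digits.

**Lemma 2 (Trend cancellation).** *If $r>\gamma$, $s\ge1$ and $w\in\{\tau,\tau',\tau\tau'\}$, then*
$$\Big|\sum_{i<4^r}w(i)(s+i)^\gamma\Big|\le(2r4^r)^r s^{\gamma-r}.$$

### 3.1. Lower Bound

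**Theorem 1.** *Let the noise be Gaussian, and let $\mathcal O\subset\Theta$ be a nonempty open set. The following bounds hold even for policies that know $\alpha,\gamma,\sigma$ and $\mathcal O$.*

- ***(Fixed-time)***
$$\liminf_{T\to\infty}\ \inf_\pi\ \sup_{\theta\in\mathcal O}\frac{R^\pi_\theta(T)}{F_T(\theta)}\ge1 .$$
- ***(Any-time)*** *For every any-time policy $\pi$,*
$$\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal O}\frac{R^\pi_\theta(T)}{p^*G_T}\ge\frac{3}{2\sqrt2}.$$

The main step applies Lemma 1 to a rotation of the demand line about the weighted average of past prices. The information about this rotation is the dispersion of those prices. The seller pays both for that dispersion and for the error of the average price, and the proof counts the two costs separately.

### 3.2. Upper Bound: Any-time Pricing Policy

Divide time into epochs $I_k=(t_{k-1},t_k]$, with $t_0=0$. Let $r_k=\lceil\log(k+1)\rceil$. Epoch $k$ consists of $\lceil e^{\sqrt k}/4^{r_k}\rceil$ blocks of length $4^{r_k}$. Within each block, give the periods the signs $\tau_t,\tau'_t$ of Lemma 2. In Algorithm 1 and its analysis, $\sum_j$ runs over the window $\sqrt k\le j\le k$.

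---

**Algorithm 1** Any-time Pricing Policy

Initialize $x_1\in\mathcal P$, $\delta_1=\delta_0$ and $\hat h_1=\hat V_0=1$. For $k=1,2,\dots$:

1. Post $p_t=x_k+\delta_k\tau_t$ for $t\in I_k$.
2. Compute
$$D_k=\sum_{t\in I_k}d_t,\qquad B_k=-\frac1{\delta_k}\sum_{t\in I_k}\tau_td_t,\qquad A_k=D_k+x_kB_k,$$
$$\hat V_k=1+\sum_{\text{blocks }\mathcal B\subset I_k}\Big(\sum_{t\in\mathcal B}\tau'_td_t\Big)^2,\qquad Z_k=\frac{D_k}{x_k\hat V_{k-1}^{1/2}},\qquad w_k=\frac{\delta_k^2\hat h_k}{\hat V_{k-1}^{1/2}}.$$
3. Set
$$x_{k+1}=\Pi\Big(\frac{\sum_jw_jA_j}{2\sum_jw_jB_j}\Big),\quad \hat\Sigma_k=1+\frac{(\sum_j\hat h_jZ_j)^2}{\sum_j\hat h_j^2},\quad \delta_{k+1}^2=\min\Big\{\delta_0^2,\frac{x_{k+1}}{(8\hat\Sigma_k)^{1/2}}\Big\}.$$
If the first denominator is zero, keep $x_{k+1}=x_k$.
4. Set $\hat h_{k+1}=Z_k$ if $Z_k>k$, and $\hat h_{k+1}=k^{-1/4}$ otherwise.

---

To interpret these statistics, let
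$$\mu_k=b\sum_{t\in I_k}t^\gamma,\qquad V_k=\sigma^2\sum_{t\in I_k}t^{2\alpha},\qquad h_k=\frac{\mu_k}{\sqrt{V_k}},\qquad \Sigma_k=b^2S_{t_k}.$$
The pair $(A_k,B_k)$ estimates $(2p^*\mu_k,\mu_k)$, so the unknown market size cancels in the ratio. The quantities $\hat V_k$ and $\hat\Sigma_k$ estimate $V_k$ and $\Sigma_k$, and $\hat h_k$ estimates a constant multiple of $h_k$. Define the standardized errors $X_k,Y_k$ by
$$D_k=\mu_k(2p^*-x_k)+\sqrt{V_k}\,X_k,\qquad B_k=\mu_k+\sqrt{V_k}\,Y_k/\delta_k.\tag{2}$$

**Lemma 3.** *Given the history before epoch $k$, each of $X_k,Y_k$ has variance one and mean at most $C/t_k$ in absolute value. After centering, each is sub-Gaussian with a fixed constant. Moreover, $|\hat V_k/V_k-1|\le t_k^{-1/4}$ except with probability $O(\exp(-t_k^{1/3}))$.*

**Theorem 2.** *Algorithm 1 uses only $\Theta,l,u$. For every $\gamma\ge0$, $\alpha\in[0,\gamma+\frac12]$ and $\sigma>0$, it satisfies*
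$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\frac{R^\pi_\theta(T)}{p^*G_T}\le\sqrt2 .$$

### 3.3. Upper Bound: Fixed-time Pricing Policy

The fixed-time policy must extrapolate the growth to time $T$. It does so by fitting a power law to two totals.

**Lemma 4 (Power-law fit).** *Let $I,I'\subset[1,T]$ be integer intervals with $\min I'\ge2\max I$, and let $y,y'>0$. There is a unique pair $(\hat c,\hat\beta)$, called the fit, such that $\hat c\sum_It^{\hat\beta}=y$ and $\hat c\sum_{I'}t^{\hat\beta}=y'$. Suppose $y,y'$ equal $c\sum_It^\beta$ and $c\sum_{I'}t^\beta$ up to factors $1+O(\omega)$, where $\omega\log T\to0$. Then $\hat\beta=\beta+O(\omega)$ and $\hat c=c(1+O(\omega\log T))$.*

To *commit using* two price–demand points means to draw the line $\tilde a-\tilde bp$ through them and post $\Pi(\tilde a/(2\tilde b))$ in all remaining periods.

---

**Algorithm 2** Fixed-time Pricing Policy

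**Calibration.** Let $k=\lceil\log T\rceil$. Run Algorithm 1 until $n_0=t_{2k}$, and set $x=x_{2k+1}$. On $I_k,I_{2k}$, let $(\hat\sigma^2,2\hat\alpha)$ be the fit to $\hat V_k,\hat V_{2k}$. If $Z_{2k}\le2k$, use branch (c). Otherwise let $(\hat b,\hat\gamma)$ be the fit to $B_k,B_{2k}$. Use (a) if $\hat\alpha<\hat\gamma/2-1/\log T$, and (b) if not.

**(a)** Continue Algorithm 1.

**(b)** Evaluate $n_*$ in (1) with $(\hat\alpha,\hat\gamma,\hat\sigma,\hat b,x)$ in place of $(\alpha,\gamma,\sigma,b,p^*)$, and round it up to $n$. Let $m=n\lceil\exp((\log T)^{1/5})\rceil$. Let $x'$ be an endpoint of $[l,u]$ farthest from $x$.

1. Post $x'$ on $(n_0,n]$ and $x$ on $(n,8m]$.
2. Let $(\tilde y,\tilde\gamma)$ be the fit to the total demands on $(m,2m]$ and $(4m,8m]$.
3. Commit using $(x',\tilde y')$ and $(x,\tilde y)$, where
$$\tilde y'=\frac{\sum_{n_0<t\le n}t^{\hat\gamma-2\hat\alpha}d_t}{\sum_{n_0<t\le n}t^{\hat\gamma-2\hat\alpha+\tilde\gamma}}.$$

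**(c)** Let $N=\lfloor T/\log^2T\rfloor$. Let $f$ be the projection of $|u-2x|/(|u-2x|+|2x-l|)$ onto $[k^{-1/16},1-k^{-1/16}]$.

1. Post $l$ on $(n_0,N^f]$ and $u$ on $(N^f,N]$.
2. On each of these intervals compute $\sum t^{-\hat\alpha-1/2}d_t\big/\sum t^{-1}$, obtaining $\tilde y_l$ and $\tilde y_u$.
3. Commit using $(l,\tilde y_l)$ and $(u,\tilde y_u)$.

The policy stops at time $T$. If an instruction is undefined, it posts $l$ from then on.

---

**Theorem 3.** *Algorithm 2 uses only $\Theta,l,u,T$. For every $\gamma\ge0$ and $\sigma>0$, it satisfies*
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\frac{R^\pi_\theta(T)}{F_T(\theta)}\le\begin{cases}1,&\frac\gamma2\le\alpha\le\gamma+\frac12,\\ \sqrt2,&0\le\alpha<\frac\gamma2.\end{cases}$$

Branch (b) pays for only one experimental price. The second point of the line is measured at the nearly optimal price $x$, where a much longer experiment has negligible cost. That experiment also determines $\gamma$ accurately enough to compare demands observed at different times.

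Since $F_T(\theta)$ is a continuous function of $\theta$ times a function of $T$, Theorems 1 and 3 give the following.

**Corollary 1.** *For Gaussian noise and $\frac\gamma2\le\alpha\le\gamma+\frac12$,*
$$\inf_\pi\sup_{\theta\in\Theta}R^\pi_\theta(T)\sim\max_{\theta\in\Theta}F_T(\theta),$$
*and this value is attained without knowledge of $\alpha,\gamma,\sigma$.*

*Remark.* Suppose instead that the independent, centered $\epsilon_t$ are only assumed to be $\sigma t^\alpha$-sub-Gaussian, with $\alpha,\sigma$ known as in Zhu & Zheng (2020). Then Theorems 2 and 3 hold after replacing $\hat V_k$ by $V_k$ for $k\ge1$. Apart from the estimation of $V_k$, their proofs use only upper bounds on variances.

## 4. Comparison between the Two Schemes

Zhu & Zheng (2020) found a polynomial gap between the schemes for $\frac\gamma2<\alpha<\gamma+\frac12$. The exponents agree at the two ends of this interval, but the regrets do not.

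At $\alpha=\gamma+\frac12$, the fixed-time order is $T^{\gamma+1}/\log T$ and the any-time order is $T^{\gamma+1}/\sqrt{\log T}$.

At $\alpha=\frac\gamma2$, the ratio of the any-time constant to the fixed-time constant lies in $[3/(2\sqrt2),\sqrt2]$. This includes stationary demand with Gaussian noise. There the fixed-time minimax regret is $(1+o(1))\,\sigma\sqrt T\max_\Theta p^*$, and every any-time policy exceeds it by at least 6% for infinitely many $T$.

## 5. Conclusion and Future Work

The optimal regret order in the growing environment is now determined for all growth rates in both schemes, and it can be attained without knowing those rates. The leading constant is determined in the fixed-time scheme for $\frac\gamma2\le\alpha\le\gamma+\frac12$.

We have not found the exact any-time constant, nor the exact fixed-time constant for $\alpha<\frac\gamma2$. Our guarantees are asymptotic and are not claimed to be uniform in $(\alpha,\gamma,\sigma)$. We also do not treat the extended model with an additive intercept.

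# Supplementary Material

## A. Proofs of the Lemmas

**Proof of Lemma 1.** Given $H_t$, the posterior density is
$$\varphi(\theta)\propto\psi(\theta)\exp\Big(-\frac12\sum_{s\le t}\rho_s(s^{-\gamma}d_s-a+bp_s)^2\Big),$$
and $v,\hat p$ are constants. Both $\varphi$ and its gradient vanish on the boundary of the square. Let $\partial_v$ denote the derivative in direction $v$. Integration by parts gives
$$\int(\hat p-p^*)\,\partial_v\varphi=\int\varphi\,\partial_vp^*=\int\varphi\,\frac{v_1-2p^*v_2}{2b},$$
$$\int\varphi\,(\partial_v\log\varphi)^2=-\int\varphi\,\partial_v^2\log\varphi=\sum_{s\le t}\rho_s(v_1-v_2p_s)^2-\int\varphi\,\partial_v^2\log\psi .$$
Average both identities over $H_t$. The last term contributes at most $\sup\|v\|^2\int\psi\,\|\nabla^2\log\psi\|$, which is finite. Now apply Cauchy–Schwarz to $\mathbb E[(\hat p-p^*)\,\partial_v\log\varphi]$. ∎

**Proof of Lemma 2.** Choose $r$ digits such that flipping any one of them changes the sign of $w$. Fix the other $r$ digits, which can be done in $2^r$ ways. The sum over the chosen digits is, up to sign, an $r$-fold finite difference of $z\mapsto z^\gamma$ on $[s,\infty)$ with steps at most $4^r$. It is bounded by the product of the steps times the supremum of the $r$-th derivative, hence by $(4^r)^r r^rs^{\gamma-r}$. ∎

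**Proof of Lemma 3.** We have $|I_k|\sim e^{\sqrt k}$ and $t_k\sim2\sqrt k\,e^{\sqrt k}$. Also $r_k\to\infty$, while $2r_k4^{r_k}$ is at most polynomial in $k$. By Lemma 2, the sums of $\tau_tt^\gamma$, $\tau'_tt^\gamma$ and $\tau_t\tau'_tt^\gamma$ over any block of epoch $k$ are therefore $O(t_k^{-2})$. The claims about $X_k,Y_k$ follow from
$$\sqrt{V_k}\,X_k=\sum_{I_k}\epsilon_t-b\delta_k\sum_{I_k}\tau_tt^\gamma,\qquad -\sqrt{V_k}\,Y_k=\sum_{I_k}\tau_t\epsilon_t+b(2p^*-x_k)\sum_{I_k}\tau_tt^\gamma .$$

For a block $\mathcal B$ we similarly have $\sum_{\mathcal B}\tau'_td_t=W_{\mathcal B}+O(t_k^{-2})$, where $W_{\mathcal B}=\sum_{\mathcal B}\tau'_t\epsilon_t$. There are $t_k^{1-o(1)}$ blocks. The $W_{\mathcal B}$ are independent, have comparable variances summing to $V_k$, and are uniformly sub-Gaussian after standardization. Bernstein's inequality for their squares gives
$$\mathbb P\Big(\Big|\sum_{\mathcal B}W_{\mathcal B}^2-V_k\Big|>\tfrac12t_k^{-1/4}V_k\Big)\le2\exp\big(-t_k^{1/2-o(1)}\big).$$
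Outside this event, $\hat V_k-\sum W_{\mathcal B}^2=O(\sqrt{V_k})$. This is $o(t_k^{-1/4}V_k)$ because $V_k\ge t_k^{1-o(1)}$. ∎

**Proof of Lemma 4.** The derivative of $\beta\mapsto\log(\sum_{I'}t^\beta/\sum_It^\beta)$ is a weighted mean of $\log t$ over $I'$ minus one over $I$. It is therefore at least $\log2$. This gives existence, uniqueness and $\hat\beta-\beta=O(\omega)$. The bound on $\hat c$ follows since $t^{\hat\beta-\beta}=1+O(\omega\log T)$ for $t\le T$. ∎

## B. Proof of Theorem 1

Choose the square supporting $\psi$ inside $\mathcal O$. Expectations in this section include the prior. We let $T\to\infty$ first and $\varepsilon\to0$ afterwards. Let $\bar\kappa=\mathbb E\kappa$, and let $\bar\Delta$ be the maximum of $\Delta$ on the square. Define
$$\ell_t=\mathbb E(p_t-p^*)^2,\qquad L_T=\sum_{t\le T}t^\gamma\ell_t,\qquad K_t=\sum_{s\le t}\rho_s\ell_s,$$
$$\bar p_t=\frac1{S_t}\sum_{s\le t}\rho_sp_s,\qquad J_t=\mathbb E\sum_{s\le t}\rho_s(p_s-\bar p_t)^2 .$$
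The average regret is at least $(b_0-\varepsilon)L_T$. On the square, both benchmarks vary by a factor that tends to one as $\varepsilon\to0$, uniformly in $T$. It thus suffices to bound $L_T$.

We have the decomposition
$$K_t=J_t+S_t\,\mathbb E(\bar p_t-p^*)^2.\tag{3}$$
Apply Lemma 1 with $v=(\bar p_t,1)$. Since $(2p^*-\bar p_t)/(2b)=\kappa+(p^*-\bar p_t)/(2b)$, equation (3) shows that every $H_t$-measurable $\hat p\in[l,u]$ satisfies
$$\mathbb E(\hat p-p^*)^2\ge\frac{\big(\bar\kappa-C\sqrt{K_t/S_t}\big)_+^2}{J_t+C}.\tag{4}$$

### B.1. Fixed-time, $\alpha\le\gamma/2$

If $K_t\le2\bar\kappa\sqrt{S_t}$, then (3) and (4) with $\hat p=\bar p_t$ give
$$K_t+C\ge(J_t+C)+\frac{S_t(\bar\kappa-o(1))^2}{J_t+C}\ge(2\bar\kappa-o(1))\sqrt{S_t},$$
uniformly over policies. Hence for each $0<c_0<2\bar\kappa$ there is $C'$ such that $K_t\ge c_0\sqrt{S_t}-C'$ for all $t$ and all policies.

The weights $t^\gamma/\rho_t=\sigma^2t^{2\alpha-\gamma}$ are nonincreasing. Summation by parts gives
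$$L_T=\sum_{t\le T}\frac{t^\gamma}{\rho_t}(K_t-K_{t-1})\ge c_0\sum_{t\le T}\frac{t^\gamma}{\rho_t}\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)-\sigma^2C'\ge c_0G_T-\sigma^2C'.$$
The claim follows because $2b\kappa=p^*$.

### B.2. Fixed-time, $\gamma/2<\alpha<\gamma+\frac12$

We may restrict attention to policies with $L_T=O(T^{g\eta})$. The weights $t^\gamma/\rho_t=\sigma^2t^{g-\nu}$ are now increasing. With $N=\lfloor T/\log T\rfloor$, and using $\eta<1$,
$$K_T-K_N\le\frac{L_T}{\sigma^2N^{g-\nu}}=o(T^{\eta\nu}).$$
Let $n$ be the largest integer in $[0,N]$ with $\bar\Delta^2S_n\le K_N$. We have $0\le\ell_t\le\bar\Delta^2$. For a given $K_N$, the sum $L_N$ is thus smallest when the earliest periods are filled first, so
$$L_N\ge\bar\Delta^2\sum_{t\le n}t^\gamma\ge\bar\Delta^2n^g/g .$$
Therefore $y=n/T^\eta$ is bounded and $n<N$. By maximality of $n$,
$$K_T\le\bar\Delta^2S_{n+1}+o(T^{\eta\nu})=\Big(\frac{\bar\Delta^2y^\nu}{\nu\sigma^2}+o(1)\Big)T^{\eta\nu}=o(S_N).$$
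For $N<t\le T$, apply (4) at time $t-1$ to $\hat p=p_t$. This gives $\ell_t\ge(\bar\kappa^2-o(1))/(K_T+C)$. Since $g-\eta\nu=g\eta$,
$$\frac{L_T}{T^{g\eta}}\ge\frac1g\Big(\bar\Delta^2y^g+\frac{\nu\sigma^2\bar\kappa^2-o(1)}{\bar\Delta^2y^\nu+o(1)}\Big).$$
Minimizing over $y$ and comparing with (1) proves the claim.

### B.3. Fixed-time, $\alpha=\gamma+\frac12$

Apply Lemma 1 with $v=(1,0)$ and with $v=(l+u,2)/(u-l)$. In both cases $|v_1-v_2p|\le1$ on $[l,u]$, so the denominator is at most $S_T+C\sim\sigma^{-2}\log T$. As $\varepsilon\to0$, the larger of the two numerators tends to
$$\frac1{4b^2}\max\Big\{1,\frac{|4p^*-l-u|}{u-l}\Big\}^2=\frac{\chi^2}{4b^2},$$
evaluated at $(a_0,b_0)$. This bounds every $\ell_t$ with $t\le T$. Multiplying by $t^\gamma$ and summing proves the claim.

### B.4. Any-time

Suppose $L_T\le c_0G_T+C$ for all $T$. It suffices to show $c_0\ge3\bar\kappa/\sqrt2$.

Since $G_n\asymp n^g/\sqrt{S_n}$ and $S_{2n}\asymp S_n$,
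$$\sum_{n\le t<2n}\rho_t\ell_t\le C\rho_nn^{-\gamma}L_{2n}\le C\sum_{n\le t<2n}\frac{\rho_t}{\sqrt{S_t}}.$$
Summing over $n=1,2,4,\dots$ gives $J_t\le K_t=O(\sqrt{S_t})$.

Let $\Lambda=\sum_{t\le T}\rho_t/S_t$, which tends to infinity. For a sequence $f_t=O(\sqrt{S_t})$, put $\mathcal A[f]=\sum_{t=2}^T\rho_tS_t^{-3/2}f_{t-1}$. Summation by parts and $S_{t-1}\sim S_t$ give
$$\sum_{t=2}^T\frac{f_t-f_{t-1}}{\sqrt{S_t}}=\frac12\mathcal A[f]+o(\Lambda).\tag{5}$$

We first bound $\mathcal A[K]$ from above. The ratio $S_t/\rho_t$ is increasing. This is immediate for $\nu\le1$, and for $\nu>1$ it follows from $S_t/\rho_t=\sum_{i=0}^{t-1}(1-i/t)^{\nu-1}$. Thus the weights $\rho_tt^{-\gamma}S_t^{-1/2}=\sigma^{-1}t^{-\alpha}(\rho_t/S_t)^{1/2}$ are nonincreasing. Summing the assumed bound on $L$ by parts against these weights gives $\sum_{t\le T}\rho_t\ell_t/\sqrt{S_t}\le c_0\Lambda/2+O(1)$. By (5),
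$$\mathcal A[K]\le(c_0+o(1))\Lambda.\tag{6}$$

For the lower bound, use the $H_{t-1}$-measurable estimator $\hat p=\frac35\bar p_{t-1}+\frac25p_t$. We have
$$(\hat p-p^*)^2=\tfrac35(\bar p_{t-1}-p^*)^2+\tfrac25(p_t-p^*)^2-\tfrac6{25}(p_t-\bar p_{t-1})^2,$$
$$J_t-J_{t-1}=\rho_t\frac{S_{t-1}}{S_t}\,\mathbb E(p_t-\bar p_{t-1})^2\le\rho_t\,\mathbb E(p_t-\bar p_{t-1})^2 .$$
Combine these with (3) and (4). Then use $y^2/x\ge2yz-z^2x$ with $z^2=18/(25S_t)$ to obtain
$$\frac35\,\frac{K_{t-1}-J_{t-1}}{S_{t-1}}+\frac25\,\frac{K_t-K_{t-1}}{\rho_t}-\frac6{25}\,\frac{J_t-J_{t-1}}{\rho_t}\ \ge\ \frac{\frac{6\sqrt2}5\bar\kappa-o(1)}{\sqrt{S_t}}-\frac{18}{25}\,\frac{J_{t-1}}{S_t}.$$
Multiply by $\rho_t/\sqrt{S_t}$, sum, and apply (5). The terms in $\mathcal A[J]$ cancel because $\frac35+\frac3{25}=\frac{18}{25}$. What remains is
$$\tfrac45\,\mathcal A[K]\ge\Big(\tfrac{6\sqrt2}5\bar\kappa-o(1)\Big)\Lambda .$$
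Together with (6), this gives $c_0\ge3\bar\kappa/\sqrt2$. ∎

## C. Proof of Theorem 2

**Deterministic estimates.** Since $|I_k|/t_k\sim1/(2\sqrt k)$,
$$h_k^2\sim\Sigma_k-\Sigma_{k-1}\sim\frac{b^2t_k^\nu}{2\sigma^2\sqrt k}.$$
Consecutive terms of each of the sequences $h_k,V_k,\Sigma_k$ have ratio tending to one. Also $\Sigma_k\asymp t_k^\nu$ if $\nu>0$, and $\Sigma_k\asymp\sqrt k$ if $\nu=0$. In both cases $\Sigma_{\lceil\sqrt k\rceil}=o(\Sigma_k)$, so
$$\sum_jh_j^2\sim\Sigma_k,\qquad \sum_jh_j^2\Sigma_j^{-1/2}\sim2\Sigma_k^{1/2}.\tag{7}$$

**Probability conventions.** Events indexed by $k$ hold *with high probability* (w.h.p.) if, for every $M$ and uniformly in $\theta$, they fail with probability
$$O(e^{-k^M})\ \text{ when }\nu>0,\qquad O(k^{-M})\ \text{ when }\nu=0 .$$
By a union bound, such events also hold w.h.p. simultaneously for all indices in the window $[\sqrt k,k]$. Their failure probabilities are $o(\Sigma_k^{-1/2})$. We write $y_k\approx y'_k$ if w.h.p. $|y_k/y'_k-1|$ is bounded by a deterministic null sequence.

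Call $c_j$ *predictable* if it is determined before epoch $j$. For predictable $c_j$ and deterministic $q>0$, the implication
$$\sum_jc_j^2\le q\quad\Longrightarrow\quad\Big|\sum_jc_jX_j\Big|+\Big|\sum_jc_jY_j\Big|\le\Sigma_k^{1/8}\sqrt q\tag{8}$$
fails with probability at most $C\exp(-c\Sigma_k^{1/4})$, and so holds w.h.p. Indeed, by Lemma 3 and Cauchy–Schwarz, the conditional means contribute $O(\sqrt q)$. The centered sums obey the usual sub-Gaussian exponential supermartingale bound.

In particular, $|X_k|+|Y_k|\le\Sigma_k^{1/8}$ w.h.p. By Lemma 3, the predictable ratio $\phi_k=(V_k/\hat V_{k-1})^{1/2}$ satisfies $\phi_k\approx1$.

From (2) we obtain
$$Z_j=\frac{\phi_j}{x_j}\big((2p^*-x_j)h_j+X_j\big).\tag{9}$$
Since projection does not increase the error, (2) also gives $|x_{k+1}-p^*|\le|N_k/(2U_k)|$ whenever $U_k\ne0$, where
$$N_k=\sum_j\phi_j\hat h_j\delta_j\big(\delta_jX_j-(2p^*-x_j)Y_j\big),\qquad U_k=\sum_j\phi_j\hat h_j\delta_j(\delta_jh_j+Y_j).$$
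Set $\lambda=1$ if $\nu>0$, and $\lambda=\sqrt2\sigma/b$ if $\nu=0$. All assertions in Steps 1–3 hold w.h.p.

**Step 1: there is enough exploration, whatever the past prices.** If $\nu>0$, then $\Sigma_j^{1/8}=o(h_j)$, so (9) gives $|Z_j|\le Ch_j$. By Cauchy–Schwarz, $\hat\Sigma_k\le1+\sum_jZ_j^2=O(\Sigma_k)$.

If $\nu=0$, then (9) gives $|Z_k|\le k$. Hence $\hat h_{k+1}=k^{-1/4}$, and so $\hat h_k\approx\lambda h_k$. Whenever $\hat h_j=O(h_j)$ on the window, (7)–(9) give
$$\sum_j\hat h_jZ_j=\sum_j\phi_j\hat h_jh_j\frac{2p^*-x_j}{x_j}+O(\Sigma_k^{5/8}).\tag{10}$$
Thus again $\hat\Sigma_k=O(\Sigma_k)$. In both cases,
$$\delta_k^2\ge c\,\Sigma_k^{-1/2}.\tag{11}$$

**Step 2: the centers converge.** If $\nu>0$, then (11) gives $\delta_kh_k\ge c\,t_k^{\nu/4}k^{-1/4}$. By (2),
$$B_k=\mu_k\big(1+O(t_k^{-\nu/9})\big),\qquad A_k=2p^*\mu_k\big(1+O(t_k^{-\nu/9})\big).\tag{12}$$
The pooled ratio in Algorithm 1 is then an average of the ratios $A_j/(2B_j)$ with positive weights $w_jB_j$.

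If $\nu=0$, then by (7) and (11) the quantity $q=\sum_j\delta_j^2h_j^2$ lies in $[c\Sigma_k^{1/2},C\Sigma_k]$. Apply (8) on a dyadic grid of $O(\log k)$ values covering constant multiples of this range. We get $|N_k|\le C\Sigma_k^{1/8}\sqrt q$ and $U_k\ge cq-C\Sigma_k^{1/8}\sqrt q$. Hence $N_k/U_k=O(\Sigma_k^{-1/8})$.

The two cases give
$$|x_{k+1}-p^*|\le\begin{cases}C\exp(-ck^{1/4}),&\nu>0,\\ Ck^{-1/16},&\nu=0.\end{cases}\tag{13}$$

**Step 3: the tuning converges.** If $\nu>0$, then (9) and (13) give $Z_k\approx h_k$. In particular $Z_k>k$. Therefore $\hat h_k\approx\lambda h_k$ in both cases. By (7), (10) and (13),
$$\sum_j\hat h_jZ_j\approx\lambda\Sigma_k,\qquad \sum_j\hat h_j^2\approx\lambda^2\Sigma_k .$$
Consequently,
$$\hat\Sigma_k\approx\Sigma_k,\qquad \delta_k^2\approx\bar\delta_k^2:=\frac{p^*}{\sqrt{8\Sigma_k}}.$$

**Step 4: the mean squared error.** Let $Q_k=\sum_j\bar\delta_j^2h_j^2$. By (7), $Q_k\sim p^*\sqrt{\Sigma_k/2}$. Step 3 and (8) give $U_k\approx\lambda Q_k$.

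Let $E_j$ be the event that $\phi_j$, $\hat h_j/(\lambda h_j)$, $\delta_j/\bar\delta_j$ and $x_j/p^*$ are all within $\varepsilon_j$ of one. Choose the deterministic sequence $\varepsilon_j\to0$ so that $E_j$ holds w.h.p. This event is predictable. Let $N'_k$ be $N_k$ with its $j$-th term multiplied by $\mathbf 1_{E_j}$. Then $N'_k=N_k$ w.h.p.

The conditionally centered terms of $N'_k$ are orthogonal. Since $\bar\delta_j\to0$, their variances sum to at most $(1+o(1))(\lambda p^*)^2Q_k$. The conditional means contribute $o(\sqrt{Q_k})$, by Lemma 3 and Cauchy–Schwarz. Prices are bounded on the exceptional event, so
$$\mathbb E(x_{k+1}-p^*)^2\le(1+o(1))\frac{(p^*)^2}{4Q_k}+o(\Sigma_k^{-1/2})=(1+o(1))\bar\delta_k^2 .$$
Step 3 also gives $\mathbb E\delta_k^2\le(1+o(1))\bar\delta_k^2$.

**Step 5: summing the regret.** Expand $(x_k-p^*+\delta_k\tau_t)^2$. The cross term contributes $O(1/t_k)$ to the regret of epoch $k$, by Lemma 2. That regret is therefore at most
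$$(2+o(1))\,\mu_k\bar\delta_k^2=(\sqrt2+o(1))\,p^*\,(G_{t_k}-G_{t_{k-1}}).$$
Sum over the epochs that meet $[1,T]$, and use $G_{t_k}\sim G_{t_{k-1}}\to\infty$. ∎

## D. Proof of Theorem 3

**Calibration.** We have $n_0=\exp(O(\sqrt{\log T}))$, so calibration costs $T^{o(1)}$. Put $\omega=\exp(-c(\log T)^{1/4})$ for a small $c>0$. By Lemmas 3 and 4 and Steps 1–3 above, there is a good event on which $\hat\alpha-\alpha$ and $\hat\sigma-\sigma$ are $O(\omega)$ and the following holds.

- If $\nu>0$, then $Z_{2k}>2k$, and $\hat\gamma-\gamma$, $\hat b-b$ and $x-p^*$ are $O(\omega)$. The event fails with probability $O(T^{-M})$ for every $M$.
- If $\nu=0$, then $Z_{2k}\le2k$ and $x-p^*=O(k^{-1/16})$. The event fails with probability $O((\log T)^{-M})$ for every $M$.

The regret on any sample path is $O(T^g)$, so failures of these sizes contribute $o(F_T)$.

On the good event and for large $T$, the policy selects (a) if $\alpha<\frac\gamma2$, (b) if $\frac\gamma2\le\alpha<\gamma+\frac12$, and (c) if $\alpha=\gamma+\frac12$. In case (a) it coincides with Algorithm 1, and Theorem 2 applies. In the other two cases, condition on a good calibration history. The later noise is independent of this history.

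Write $y(p)=a-bp$. Suppose the line $\tilde a-\tilde bp$ passes through $(z_i,y(z_i)+\zeta_i)$ for $i=1,2$. Evaluating it at $2p^*$, where $y$ vanishes, gives
$$\frac{\tilde a}{2\tilde b}-p^*=\frac{(z_2-2p^*)\zeta_1+(2p^*-z_1)\zeta_2}{2\tilde b\,(z_2-z_1)},\qquad \tilde b=b+\frac{\zeta_1-\zeta_2}{z_2-z_1}.\tag{14}$$

**Branch (b).** As a function of $(\alpha,\gamma,\sigma,b,p^*)$, the quantity $\log n_*$ is locally Lipschitz with constant $O(\log T)$. Hence $n\sim n_*\asymp T^\eta$, so $n_0=o(n)$ and $m=o(T)$. Both $|x'-x|$ and $|x'-p^*|$ equal $\Delta+O(\omega)$.

Posting $x'$ costs at most $(1+o(1))b\Delta^2n^g/g$. Posting $x$ costs $O(\omega^2m^g)=o(n^g)$.

Since $y(x)\sim a/2$, the two demand totals have relative errors $O(m^{-\nu/2}\log T)$, except with probability $O(e^{-c\log^2T})$. The ratio $m/n$ eventually exceeds every power of $\log T$. Lemma 4 therefore gives
$$\tilde y-y(x)=o(n^{-\nu/2}),\qquad (\tilde\gamma-\gamma)\log T=o(n^{-\nu/2}).$$
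Consequently,
$$\tilde y'=\big(1+o(n^{-\nu/2})\big)\big(y(x')+\zeta\big),\qquad \zeta=\frac{\sum_{n_0<t\le n}t^{\hat\gamma-2\hat\alpha}\epsilon_t}{\sum_{n_0<t\le n}t^{\hat\gamma-2\hat\alpha+\gamma}}.$$
The weights satisfy $t^{\hat\gamma-2\hat\alpha}\sim t^{\gamma-2\alpha}$ uniformly for $t\le T$. Thus $\mathbb E\zeta^2\sim\nu\sigma^2n^{-\nu}$. Also $|\zeta|\le n^{-\nu/2}\log T$ except with probability $O(e^{-c\log^2T})$.

Outside these exceptional events, (14) with $(z_1,z_2)=(x',x)$ gives $\tilde b\sim b$. It bounds the error of the committed price by
$$(1+o(1))\frac{\kappa}{\Delta}|\zeta|+o(n^{-\nu/2}).$$
The mean squared error is therefore at most $(1+o(1))\nu\sigma^2\kappa^2/(\Delta^2n^\nu)$. Multiplying by $b\sum_{t\le T}t^\gamma$ and adding the earlier costs bounds the regret by $(1+o(1))\Phi(n_*)\sim F_T(\theta)$.

**Branch (c).** The first $N$ periods cost $O(N^g)=o(T^g/\log T)$. Since $f\log N\ge c(\log T)^{15/16}$, we have $\log n_0=o(f\log N)$.

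The estimates $\tilde y_l,\tilde y_u$ of $y(l),y(u)$ are independent and sub-Gaussian, with biases $O(\omega\log T)$. Their variances are asymptotic to
$$\frac{\sigma^2}{f\log T}\qquad\text{and}\qquad\frac{\sigma^2}{(1-f)\log T}.$$
Both variances are $O((\log T)^{-15/16})$. Hence both errors are at most $(\log T)^{-1/4}$, except with probability $O((\log T)^{-M})$ for every $M$. Outside that event, $\tilde b\sim b$.

Let $f_*=|u-2p^*|/(|u-2p^*|+|2p^*-l|)$. By (14), the committed price has mean squared error at most
$$(1+o(1))\frac{\sigma^2\chi^2}{4b^2\log T}\Big(\frac{f_*^2}{f}+\frac{(1-f_*)^2}{1-f}\Big)=(1+o(1))\frac{\sigma^2\chi^2}{4b^2\log T}\Big(1+\frac{(f-f_*)^2}{f(1-f)}\Big).$$
We have $|f-f_*|=O(k^{-1/16})$ and $f(1-f)\ge\frac12k^{-1/16}$, so the last factor tends to one. Multiplying by $b\sum_{t\le T}t^\gamma\sim bT^g/g$ gives $(1+o(1))F_T(\theta)$. ∎
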